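# Blocking Need Not Speed Up Greedy Inverse Covariance Estimation: A Tight Lower Bound for Large Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block greedy methods for sparse inverse covariance estimation add $b$ edges per sweep, in the hope of dividing the number of sweeps by $b$. We show that this can fail completely for GINCO, the method of Kambadur and Lozano, even with exact refitting. For every block size $b$ between a large constant and a small multiple of $p^2$, we construct a $p$-vertex model on which recovering the graph takes $\Omega(\min\{b,p^2/b\})$ forward steps. Its degree, condition number and minimum edge strength are controlled by absolute constants. The bound holds for the exact covariance or sufficiently many (polynomially many) samples. It allows backward steps to delete any entries whose individual removal preserves positive definiteness. In particular, a block as large as the true edge set can need $\Omega(p)$ steps, the same order as forward selection of single edges. For forward-only runs on the exact covariance, the bound is tight when $b\ge p/2$, and capping the eigenvalues of the fitted covariance reduces the count to $O(p/b+\log p)$.

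## 1 Introduction

The graph of a Gaussian Markov random field is the non-zero pattern of its inverse covariance matrix. Greedy methods estimate this pattern by scoring every absent edge, adding the best one, refitting, and possibly deleting edges that have become unhelpful [15, 7, 2]. Each sweep examines about $p^2/2$ candidates and is easy to parallelize. Successive sweeps depend on one another, however, so their number limits the parallel running time.

Kambadur and Lozano [8] addressed this with GINCO, which accepts the $b$ best candidates of each sweep. On chain and random graphs they measured speedups linear in $b$, and accuracy stayed high even when $b$ was the number of non-zeros (NNZ) of the true matrix. Their theorem concerns the recovered graph and does not bound the number of sweeps.

Experience with smooth, strongly convex losses suggests that the speedup should be general. Fully corrective greedy methods converge geometrically on such losses [13]. Block selection is well established for least squares [14], and adaptive sampling obtains approximation guarantees in logarithmically many rounds [12]. One might therefore expect $O(\log p)$ sweeps at $b=\mathrm{NNZ}$ on any sparse, well-conditioned model. Hard Gaussian instances for greedy selection are known [9], but they exploit ill-conditioning. We know of no earlier lower bound for GINCO on well-conditioned models beyond the number of edges divided by $b$.

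This paper shows that the expectation is false. The fit to an incomplete graph can have an eigenvalue of order $p$ although the true covariance is well conditioned. A single vertex can then appear correlated with a constant fraction of all the others, and these false candidates fill the block. We arrange for this to happen in every sweep. Our contributions are:

- *Lower bound:* With exact refitting, GINCO can need $\Omega(\min\{b,p^2/b\})$ forward steps on bounded-degree, well-conditioned models with constant edge strength. The model depends on $b$.
- *Tightness:* For forward-only runs on the exact covariance, the worst case is $\Theta(p^2/b)$ steps when $p/2\le b\le cp^2$. Such a run can select a constant fraction of all pairs, whereas unit blocks select $O(p)$.
- *Repair:* For the same runs, an eigenvalue cap in the refit gives $O(p/b+\log p)$ steps.

Two ingredients have earlier sources. Long-range order in a maximum-entropy Gaussian field is the condensation phenomenon of the spherical model [1], and Csikvári and Szegedy [3] proved a related phase transition for determinant maximization on regular graphs. Hiding a signal in a nearly dependent group of variables is in the spirit of [9].

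## 2 Method

Let $S\succ0$ be the input covariance and $L(W)=\operatorname{tr}WS-\log\det W$. For a set $E$ of vertex pairs, the *fit* $W_E$ minimizes $L$ over positive definite matrices supported on $E$ and the diagonal. Write $\Sigma_E=W_E^{-1}=(\sigma_{ij})$. We use Dempster's characterization [5]:

**(D)** $W_E$ is the only positive definite matrix with this support whose inverse agrees with $S$ on $E$ and the diagonal. Among positive definite matrices that agree with $S$ there, $\Sigma_E$ has the largest determinant.

A *run* starts from $E=\emptyset$, $W=I$ and performs the following steps in any order, refitting exactly after each.

- A *forward step* of size $b$ adds the $b$ pairs outside $E$ with the largest gains, or all remaining pairs if there are fewer. Ties are broken arbitrarily. The gain of $ij$ is $\max_\alpha[L(W)-L(W+\alpha(e_{ij}+e_{ji}))]$.
- A *backward step* deletes any set of removable pairs. A pair $ij$ is *removable* if $W-W_{ij}(e_{ij}+e_{ji})\succ0$.

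GINCO scores a deletion by the loss after zeroing that entry, which is finite only for removable pairs. Runs therefore include GINCO with exact refitting and an inactive edge budget, for all thresholds and backward block sizes. Zero entries are always removable, so it does not matter whether they stay in $E$.

### 2.1 Candidate Selection

When $\Sigma$ has unit diagonal, the gain of $ij$ is $g(\sigma_{ij},s_{ij})$, where [8]

$$g(\sigma,s)=\max_\alpha\big\{\log[(1+\alpha\sigma)^2-\alpha^2]-2\alpha s\big\}.$$

Call $r=|\sigma-s|$ the *residual*. Then

$$r^2/6\le g(\sigma,s)\le r^2/(1-\sigma^2).\tag{1}$$

The upper bound follows from $\log(1+x)\le x$. For the lower bound, factor the bracket as $(1+\alpha(\sigma+1))(1+\alpha(\sigma-1))$, take $\alpha=(\sigma-s)/8$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

The bracket is the ratio of the new determinant to the old one. Taking $\alpha=-W_{ij}$ shows that

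$$|W_{ij}|(1-|\sigma_{ij}|)>1\ \Longrightarrow\ ij\text{ is not removable}.\tag{2}$$

### 2.2 Theoretical Analysis

**Assumptions.** Let $\mathcal M_p(\kappa,d,\beta)$ consist of the $p\times p$ correlation matrices $\Sigma^*$ with spectrum in $[1/\kappa,\kappa]$ whose inverse $W^*$ has graph degree at most $d$ and satisfies $|W^*_{ij}|\ge\beta$ on every edge. Thus we bound the whole spectrum, not only restricted eigenvalues. Unless stated otherwise, $S=\Sigma^*$.

**Theorem 1.** *There are absolute positive constants $\kappa,d,\beta,c,C$ such that, whenever $C\le b\le cp^2$, some model in $\mathcal M_p(\kappa,d,\beta)$ has the following property. Every run with forward sizes in $[b,8b]$ lacks at least $c\min\{b,p\}$ true edges for as long as it has made at most*

$$c\min\{b,\ p^2/b\}$$

*forward steps. The model has between $p/2$ and $5p/4$ edges. The conclusion also holds, with probability at least $1-1/p$, when $S$ is the sample covariance of $m\ge p^C$ observations.*

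**Corollary 1.** *For large $p$, the model with $b=\lceil p/2\rceil$ requires $\Omega(p)$ forward steps when the block size is NNZ, whether NNZ counts edges or matrix entries. It also requires $\Omega(p)$ steps if the first block has size NNZ and later blocks have any sizes between an absolute constant $b_0$ and $4p$.*

For $\Lambda\ge\kappa+1$, the *capped fit* maximizes $\log\det\Sigma$ over matrices $0\prec\Sigma\preceq\Lambda I$ that agree with $S$ on $E$ and the diagonal. Candidates are still ranked by $g(\sigma_{ij},s_{ij})$. Once $E$ contains all true edges, both kinds of fit equal $\Sigma^*$, and we say that the run has *finished*.

**Theorem 2.** *Let $S=\Sigma^*\in\mathcal M_p(\kappa,d,\beta)$, and use only forward steps, of size $b$. With constants depending only on $\kappa,d,\beta$:*

*(a) the ordinary run finishes in $O(\min\{p,\lceil p^2/b\rceil\})$ steps;*

*(b) the run with capped fits finishes in $O(\Lambda^2(p/b+\log p))$ steps.*

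## 3 Construction

All variables are centered and jointly Gaussian. We first build latent variables and then mix them into observed ones using a small constant $\delta$. Until $\delta$ is fixed in Section 4.4, the constants $c,C$ and those in $O(\cdot)$ are absolute and independent of $\delta$. "Order $\delta^a$" means absolute value between $c\delta^a$ and $C\delta^a$.

### 3.1 A Field with False Long-range Correlation

Let $G$ be a simple 20-regular graph with $n$ edges and second eigenvalue at most 10. One exists for every large multiple $n$ of 10, because a random 20-regular graph has second eigenvalue at most $2\sqrt{19}+o(1)$ with high probability [6].

Let $P$ be the adjacency matrix of the line graph of $G$, divided by 38. Apart from the simple eigenvalue 1, its spectrum lies in $[-1/19,3/4]$. With $J$ the all-ones matrix, define

$$\Gamma=\big((1+4/n)I-P\big)^{-1}=J/4+\Gamma'.$$

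**Lemma 1.** *For $n\ge80$, we have $\Gamma\succeq0.9I$ and $\Gamma_{ee}\le1.4$. Also $\Gamma_{ef}\ge1/42$ whenever $e,f$ share a vertex. Each row of $\Gamma$ has at most 1024 entries below $1/8$.*

*Proof.* The first claim follows from the spectrum of $P$. For $\mu\le3/4$ we have $(1-\mu)^{-1}\le1+\mu+4\mu^2$. Hence $\Gamma'\preceq I+P+4P^2$ and $\Gamma_{ee}\le1/4+1+4/38$. The Neumann series gives $\Gamma_{ef}\ge P_{ef}/(1+4/n)^2$. Finally $\|\Gamma'\|\le4$, so a row of $\Gamma'$ has at most $16\cdot64$ entries of modulus above $1/8$. ∎

Let $\partial v$ be the set of edges at a vertex $v$, and let $\Gamma_v$ be the corresponding principal submatrix. Put

$$M_v=\Gamma_v-\tfrac12\operatorname{Diag}(\Gamma_v)-\tfrac1{10}I\ \succeq\ \tfrac1{10}I.$$

A *field* consists of vectors $a_v\in\mathbb R^{\partial v}$ and scalars $x_e$. Under its *true law*, the $a_v\sim N(0,M_v)$ are independent and

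$$x_e=a_{u,e}+a_{v,e}+\xi_e\qquad(e=uv),$$

where the $\xi_e$ are independent noises of variance $1/5$. Then $x_{\partial v}\sim N(0,\Gamma_v)$. Two field variables are correlated exactly when they belong to a common group $Q_v=(a_v,x_{\partial v})$, and their covariance is then at least $1/42$.

The true precision matrix has quadratic form

$$\sum_v a_v^TM_v^{-1}a_v+5\sum_{e=uv}(x_e-a_{u,e}-a_{v,e})^2.$$

Its entries are bounded. Its only non-zero entries outside the groups are those joining $a_{u,e}$ to $a_{v,e}$, which equal 5.

Under the *fitted law*, draw $x\sim N(0,\Gamma)$. Then draw each $a_v$ independently from its true conditional law given $x_{\partial v}$. Every group $Q_v$ has its true distribution. The precision matrix is supported within the groups and has bounded entries. Yet almost all pairs $x_e,x_f$ now have covariance at least $1/8$.

### 3.2 Relays

A *relay* has two *outputs* $h,y$ and two *inputs* $w,w'$. In this order, its covariance is

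$$R(\sigma,\tau)=\begin{pmatrix}1&\sigma&1&1\\ \sigma&1&1&-2\\ 1&1&3&\tau\\ 1&-2&\tau&7\end{pmatrix}.$$

We use three positive definite states, of which the last is the true one.

| State | $\sigma$ | $\tau$ | Precision at $(h,y)$ | Precision at $(w,w')$ |
|---|---|---|---|---|
| waiting | $0$ | $-1$ | $0$ | $0$ |
| firing | $1/21$ | $0$ | $0$ | $-10/11$ |
| spent | $0$ | $0$ | $1$ | $-1$ |

To check the rows with $\sigma=0$, write $(w,w')=(h+y,\ h-2y)+\text{noise}$. The noise covariance is $N=\left(\begin{smallmatrix}1&1+\tau\\1+\tau&2\end{smallmatrix}\right)$. The two precision entries are $(1,1)N^{-1}(1,-2)^T$ and $(N^{-1})_{12}$.

In the firing state, $(h,y)=(w/3+w'/7,\ w/3-2w'/7)+\text{noise}$. The two noises are independent, with variances $11/21$ and $2/21$. This gives the entries $0$ and $1/11-1$.

So the output pair has zero residual until the input pair is added to the fitted graph. Its residual is then $1/21$ until it is added too.

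A *free* relay is independent of everything else. A relay is *attached* to a field at $e$ by setting $y=x_e/\sqrt{\Gamma_{ee}}$ and drawing $(h,w,w')$ from their conditional law given $y$, using fresh randomness. We then call $h$ a *hub* and use $x_e$ as the latent coordinate in place of $y$. For $z\in\{h,w,w'\}$ and any $z'$ outside this triple,

$$\operatorname{Cov}(z,z')=\operatorname{Cov}(z,y)\operatorname{Cov}(y,z').\tag{3}$$

Apart from one diagonal correction and the scaling of $y$, attaching a relay adds its precision matrix to that of the field.

### 3.3 Assembly

Take two independent fields, numbered 0 and 1. There are $K$ *lanes*, each with stages $t=1,\dots,T$, where $KT\le n/39$. A maximal matching of $G$ has at least $n/39$ edges. Assign a different matching edge $e$ to each stage of each lane. We suppress the lane index.

The latent variables are partitioned into *cells*. Stage $t$ has four cells $U_t,U_t',V_t,V_t'$ and three relays. Each of these relays has its input $w$ in $U_t$ and its input $w'$ in $U_t'$.

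1. The first is attached to field $t\bmod2$ at the assigned edge $e$. Its hub lies in $V_t$, and $x_e$ lies in $V_t'$.
2. The second is free, with outputs in $V_t$ and $V_t'$.
3. The third is free, with outputs in $U_{t+1}$ and $U_{t+1}'$. It is omitted when $t=T$.

Each remaining field variable gets its own cell.

Under the true law $\mathbb P_*$, the fields have their true laws and all relays are spent. Under $\mathbb P_t$, the fields have their fitted laws, and the relays of stage $u$ are spent if $u<t$, firing if $u=t$, and waiting if $u>t$.

Let $H_1$ be the graph that joins two cells when they contain variables correlated under $\mathbb P_*$, together with the edge $U_1U_1'$ in each lane. For $t<T$, the *switches* of stage $t$ are the cell pairs $V_tV_t'$ and $U_{t+1}U_{t+1}'$ in all lanes. None belongs to $H_t$. Adding them to $H_t$ defines $H_{t+1}$. By (3), all these graphs have bounded degree.

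For each edge of $H_1$, add a *lock*: an independent pair of standard normals with correlation $1/2$, one in each of the two cells. Also add two independent standard normals, called *pads*, to each cell. Every cell has bounded size and contains a lock variable.

Under every law, the independent *components* are the pads, the locks, the free relays, and the two fields with their attached relays. Each cell contains at most one variable from any component. It contains exactly one variable from the two field components taken together.

### 3.4 Observed Variables

Give each latent variable an exponent $q$.

| Variable | $q$ |
|---|---|
| pad | 0 |
| output of a free relay | 1 |
| hub | 2 |
| field variable, or input of a free relay | 3 |
| input of an attached relay | 4 |
| lock variable | 5 |

List the variables of a cell as $z_0,\dots,z_{k-1}$, with the pads first. The cell's $k$ observed vertices are

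$$Y_i=\sum_{l=0}^{k-1}i^l\delta^{q(z_l)}z_l,\qquad i=1,\dots,k,$$

rescaled to unit variance. The rescaling is the same under every law.

By Lagrange interpolation, entry $(l,i)$ of the inverse Vandermonde matrix is non-zero, with sign $(-1)^{l+i+1}$. Let $\Theta$ be the latent precision matrix. For vertices $i,j$ in cells $D,D'$, we obtain

$$\sigma_{ij}=\sum_{z\in D,\,z'\in D'}\gamma_{zz'}\,\delta^{q(z)+q(z')}\operatorname{Cov}(z,z'),\qquad W_{ij}=\sum_{z\in D,\,z'\in D'}\gamma'_{zz'}\,\delta^{-q(z)-q(z')}\Theta_{zz'}.\tag{4}$$

The coefficients $\gamma,\gamma'$ depend on $i,j$, and all have modulus in $[c,C]$.

Within a cell, the correlation of $Y_i$ and $Y_j$ is $(1+ij)/\sqrt{(1+i^2)(1+j^2)}+O(\delta^2)$. For $i\ne j$ and small $\delta$, this lies in $[c,1-c]$. Correlations between cells are $O(\delta^2)$.

These $O(n)$ vertices form the *main part*. The other vertices form an independent binary tree of depth at most $\log_2p$, with correlations $\eta^{\operatorname{dist}(i,j)}$, where $\eta=\delta^{11}$. This distribution is Markov on the tree, with precision entry $-\eta/(1-\eta^2)$ on each edge. A *tree pair* is any pair of tree vertices. The tree absorbs the unused places in the first block.

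## 4 Results

Let $F_t$ be the set of vertex pairs that lie in one cell or in two cells adjacent in $H_t$. Call $E$ a *$t$-state* if it contains $F_t$ and each of its other pairs is a tree pair or has an endpoint in some $V_u$ with $u<t$. We show that a run is in a $t$-state after $t$ forward steps. Throughout, $\delta$ is sufficiently small.

### 4.1 Refitting

**Lemma 2.** *In a $t$-state, the fit is block diagonal with respect to the main part and the tree. Its main block is given by $\mathbb P_t$. Tree pairs have fitted correlations and residuals $O(\eta)$.*

*Proof.* We verify (D). Under $\mathbb P_t$, the precision matrix is supported on $F_t$ and the diagonal. Indeed, the fitted fields use only pairs within groups. A relay's input pair is adjacent in $H_t$ if the relay is firing or spent, and its output pair is adjacent if it is spent. Its other four pairs, and the locks, are adjacent in $H_1$.

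Next, latent pairs that are correlated under $\mathbb P_*$ keep their covariance under $\mathbb P_t$. This is immediate within groups, relays and locks. By (3), under $\mathbb P_*$ a hub is correlated only with its own inputs. Different attached relays are uncorrelated under $\mathbb P_*$, because their edges form a matching. The remaining case is an input and a field variable that shares a group with the attachment point. There both factors of (3) are unchanged.

Now take two variables of one component whose cells are adjacent in $H_t$. We claim that they are correlated under $\mathbb P_*$, or are the input or output pair of a relay. This needs checking only for field components, on cell edges created by free relays. The input–output edges of the second relay are also those of the attached relay. The input–output edges of the third relay join consecutive stages, which use different fields. This proves the claim.

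An adjacent input pair belongs to a firing or spent relay, and an adjacent output pair belongs to a spent one. Each has its true covariance, zero. Variances never change, so $\mathbb P_t$ agrees with $S$ on $F_t$ and the diagonal.

For $u<t$, the cell $V_u$ contains only pads, lock variables and outputs $h$ of spent relays. By (3), these have their true covariance with every latent variable. So $\mathbb P_t$ also agrees with $S$ on all pairs that meet $V_u$.

On the tree, write $S=I+Z$ and use the maximum absolute row sum norm, in which $\|Z\|\le4\eta$. Let $\Pi$ keep the entries on $E$ and the diagonal. For $\eta\le1/24$, the map

$$\Delta\mapsto\Pi\big(-Z+\Delta^2(I+\Delta)^{-1}\big)$$

preserves the set of symmetric $\Delta=\Pi\Delta$ with $\|\Delta\|\le8\eta$. Brouwer's theorem gives a fixed point. Since $(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}$, the matrix $I+\Delta$ satisfies (D) on the tree. Its inverse is within $O(\eta)$ of $I$. The direct sum of the two blocks satisfies (D). ∎

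### 4.2 Backward Steps

**Lemma 3.** *Backward steps take $t$-states to $t$-states.*

*Proof.* Fitted correlations have modulus at most $1-c$. By (2), it suffices to show that $|W_{ij}|\ge c\delta^{-5}$ on $F_t$. We apply (4) in four cases.

- Within a cell, $\Theta$ is diagonal and positive. By the Vandermonde sign pattern, all terms have the same sign. A lock variable contributes order $\delta^{-10}$.
- On an edge of $H_1$, its lock contributes order $\delta^{-10}$. The other terms are $O(\delta^{-8})$.
- On $U_uU_u'$ with $2\le u\le t$, the attached relay contributes order $\delta^{-8}$, by the table of states. The other terms are $O(\delta^{-6})$.
- On $V_uV_u'$ with $u<t$, the attached relay contributes order $\delta^{-5}$. The other term is $O(\delta^{-2})$. ∎

### 4.3 Forward Steps

**Lemma 4.** *If the size of the first forward step is at least $|F_1|$ and at most the number of tree pairs, then the step produces a 1-state.*

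*Proof.* The initial residuals are $|s_{ij}|$. Within a cell they are at least $c$. On an edge of $H_1$, the non-zero terms of (4) are:

- at most one free-relay term, of order $\delta^4$;
- at most one field-component term, of order $\delta^6$ or $\delta^7$;
- exactly one lock term, of order $\delta^{10}$.

The orders differ, so $|s_{ij}|\ge c\delta^{10}$ throughout $F_1$. Tree pairs have residuals in $(0,\delta^{11}]$, and all other pairs have residual zero. By (1), the step takes all of $F_1$ and fills the block with tree pairs. ∎

**Lemma 5.** *Let $t<T$. Consider a forward step whose size is at least the number of vertex pairs in the switches of stage $t$, and at most $K(n-1025)$. It takes a $t$-state to a $(t+1)$-state.*

*Proof.* Main-part pairs outside $F_t$ have true covariance zero, so their residuals are the moduli of the sums in (4). Pads and locks contribute nothing.

A free relay contributes only through its input or output pair. An input pair contributes $O(\delta^6)$. An output pair contributes only if the relay is firing. This gives a single term of order $\delta^2$, exactly on the switches of stage $t$.

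A field component contributes $O(\delta^4)$. By (3), a hub that is not firing is correlated only with its own inputs. All other variables in a field component have $q\ge3$. So the contribution is $O(\delta^6)$ unless the pair meets a cell $V_t$.

Now fix a lane, with firing hub $h$ attached at $e$. By (3) and Lemma 1, at least $n-1025$ edges $f\ne e$ satisfy

$$\operatorname{Cov}(h,x_f)=\frac{\Gamma_{ef}}{21\sqrt{\Gamma_{ee}}}\ge c,$$

where $x_f$ belongs to the same field. Vertex pairs between $V_t$ and the cell of $x_f$ lie outside $E$. This covariance is their only term in (4), so their residuals have order $\delta^5$. Over all lanes there are at least $K(n-1025)$ such pairs.

Together with Lemma 2, we have shown the following about pairs outside $E$:

- Switch pairs have residuals of order $\delta^2$, and all others have residuals $O(\delta^4)$.
- Enough pairs to fill the block have residuals of order $\delta^5$.
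- A pair that is not a switch pair and meets no $V_t$ has residual $O(\delta^6)$.

By (1), the block contains every switch pair, and each of its other pairs meets a cell $V_t$. ∎

### 4.4 Proof of Theorem 1 and Corollary 1

**The model.** Under $\mathbb P_*$, the four estimates in Lemma 3 hold for all stages. The only other non-zero off-diagonal precision entries of the main part join the cells of $a_{u,e}$ and $a_{v,e}$. Each has a single term in (4), of order $\delta^{-6}$. These give at least $n$ true edges that belong to no $t$-state.

Fix $\delta$ small enough for all the estimates above. Every true edge then has strength at least an absolute constant, and degrees are bounded. Both $\Sigma^*$ and $W^*$ have bounded absolute row sums. Hence $\Sigma^*\in\mathcal M_p(\kappa,d,\beta)$ for absolute constants $\kappa,d,\beta$.

**The parameters.** Let $n$ be the largest multiple of 10 not exceeding $c_1\min\{b,p\}$. Choose $c_1\le1$ so that $|F_T|$, and the numbers of vertices and true edges in the main part, are each at most $\min\{b,p\}/4$. Set

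$$K=\lceil16b/n\rceil\le17b/n,\qquad T=\lfloor n/(39K)\rfloor.$$

For $C\le b\le cp^2$ with suitable constants, $G$ exists, $n\ge2050$, and $T\ge c\min\{b,p^2/b\}$. Also $K(n-1025)\ge8b$, and there are at least $8b$ tree pairs. The total number of true edges lies in $[p/2,5p/4]$.

Lemmas 3–5 now show that a run with $t$ forward steps, $1\le t\le T$, is in a $t$-state. It therefore lacks at least $n$ true edges.

**Finite samples.** Let $\varepsilon=\max_{ij}|S_{ij}-\Sigma^*_{ij}|$. Standard Gaussian tail bounds give $\varepsilon=O(\sqrt{\log p/m})$ with probability at least $1-1/p$.

Fix any $E$, and let $W$ be its fit to $\Sigma^*$. By (D), $\operatorname{tr}W\Sigma^*=p$, so $\|W\|\le\kappa p$ and

$$\zeta:=\|W^{1/2}(S-\Sigma^*)W^{1/2}\|_F\le\kappa p^2\varepsilon.$$

Let $W'=W^{1/2}(I+\Delta)W^{1/2}$ be supported on $E$ and the diagonal, with $\|\Delta\|_F<1$. The sample loss satisfies

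$$L(W')-L(W)\ge\operatorname{tr}\Delta-\log\det(I+\Delta)-\zeta\|\Delta\|_F\ge\tfrac14\|\Delta\|_F^2-\zeta\|\Delta\|_F.$$

By convexity, the sample fit has $\|\Delta\|_F\le5\zeta$ once $5\zeta<1$. So the entries of the fit and of its inverse change by $O(p^3\varepsilon)$, uniformly in $E$.

The comparisons in Lemmas 3 and 5 have constant margins, and (1) and (2) apply after rescaling to unit diagonal. In Lemma 4, the smallest tree correlation is at least $\eta^{2\log_2p}$. All comparisons therefore persist when $m\ge p^C$ with $C$ large. This proves Theorem 1.

**The corollary.** Let $b=\lceil p/2\rceil$, and let $s$ be the number of true edges. Both $s$ and $p+2s$ lie in $[b,8b]$. Moreover $K=O(1)$, so the switches of each stage contain at most an absolute constant $b_0$ of vertex pairs. Lemma 5 thus applies to all later sizes in $[b_0,4p]$. ∎

### 4.5 Proof of Theorem 2

The argument follows the usual analysis of fully corrective methods [13]. Its first estimate is related to the Kullback–Leibler separation of Jog and Loh [10]. Spectral constraints on the likelihood appear in [4, 11]. Constants now depend on $\kappa,d,\beta$.

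Let $\Sigma$ be the current fit, capped or not, and put $f=\log\det\Sigma-\log\det S$. Initially $f\le p\log\kappa$. Suppose that $k\ge1$ true edges are missing.

Let $A$ equal $\operatorname{sign}W^*$ on the missing edges and zero elsewhere, and let $\theta=\beta/(2\kappa^2d)$. Since $\beta\le\kappa$, we have $\|\theta A\|\le1/(2\kappa)$. So $S+\theta A$ is feasible for either determinant maximization. For symmetric $X$ with $\|X\|\le1/2$, we have $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$. Taking $X=\theta(W^*)^{1/2}A(W^*)^{1/2}$ gives

$$f\ge2k\theta\beta-2k\theta^2\kappa^2\ge k\theta\beta.\tag{5}$$

In the other direction, concavity gives

$$f\le\operatorname{tr}W^*(\Sigma-S)\le2\kappa\sum_{ij\text{ missing}}r_{ij}\le4\kappa k.\tag{6}$$

Residuals are at most 2, so (5) and (6) show that at least $ck$ missing edges have residual at least $c$. By (1), at least $\min\{b,\lceil ck\rceil\}$ selected pairs have gains bounded below by a positive constant.

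For ordinary fits, $f=L(W_E)-L(W^*)$, and a step decreases it by at least the largest gain. So $O(p)$ steps suffice. All pairs have been selected after $\lceil p^2/b\rceil$ steps, which proves (a).

For (b), a pair with constant gain has constant residual. Indeed $|s_{ij}|\le1-1/\kappa$, so either $r\ge1/(2\kappa)$, or $1-\sigma^2\ge1/(2\kappa)$ and (1) applies.

The next capped fit $\Sigma'$ is feasible for the current problem, and it agrees with $S$ on the selected pairs. On matrices bounded by $\Lambda I$, the function $-\log\det$ is $\Lambda^{-2}$-strongly convex. Optimality of $\Sigma$ and (6) therefore give

$$f-f'\ge\frac{\|\Sigma'-\Sigma\|_F^2}{2\Lambda^2}\ge\frac{c\min\{b,k\}}{\Lambda^2}\ge\frac{c'\min\{b,f\}}{\Lambda^2}.$$

After $O(\Lambda^2(p/b+\log p))$ steps we have $f<\theta\beta$, and (5) forces $k=0$. ∎

## 5 Conclusion and Future Work

Bounded degree, good conditioning and strong edges do not guarantee that large blocks shorten GINCO. On our example, blocks of size NNZ need $\Omega(p)$ sweeps. With the exact covariance, forward selection of single edges needs only $O(p)$ sweeps, and forward blocks of size NNZ with a constant eigenvalue cap need $O(\log p)$.

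The example has large constants and uses exactly vanishing marginal correlations. It does not conflict with the experiments in [8]. Three questions remain open:

- For forward-only runs from the empty graph with $1\ll b\ll p$, the worst case lies between $\Omega(b+p/b)$ and $O(p)$. We have not closed this gap.
- Our bound does not cover backward rules that score each deletion after a full refit.
- The capped fit need not have a sparse inverse, and a memory-efficient parallel implementation of it would be useful.
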